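# On Baire classes of convex functions on finite dimensional compact convex sets

Claude

*Autonomous unpublished manuscript*

### Introduction.

The subject of this paper is the number of pointwise limits needed to build a convex function from continuous convex functions. Let $K\subset\mathbf R^d$ be a compact convex set. A pointwise limit of real valued convex functions on $K$ is continuous on the relative interior of $K$, but it need not be even semicontinuous on the boundary. Nevertheless, Komuro ([5], Theorem 1.2) proved the following result, which requires no semicontinuity.

(K) *If convex functions $f_n:\mathbf R^d\to\mathbf R\cup\{+\infty\}$ converge pointwise to $f:\mathbf R^d\to\mathbf R\cup\{+\infty\}$, and if $f$ is finite on a compact convex set $F$, then $\inf_F f_n\to\inf_F f$.*

Thus approximation by convex functions obeys a constraint which approximation by arbitrary functions does not. We ask how much this constraint costs. Let $\mathcal B_0$ be the set of continuous real functions on $K$, and $\mathcal C_0$ the set of convex ones among them. For a countable ordinal $\alpha>0$, let $\mathcal B_\alpha$ and $\mathcal C_\alpha$ consist of the real valued pointwise limits of sequences from $\bigcup_{\beta<\alpha}\mathcal B_\beta$ and $\bigcup_{\beta<\alpha}\mathcal C_\beta$ respectively. For a convex Borel function $f:K\to\mathbf R$, put
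$$b(f)=\min\{\alpha\mid f\in\mathcal B_\alpha\},\qquad c(f)=\min\{\alpha\mid f\in\mathcal C_\alpha\},$$
where $\min\emptyset=\omega_1$. Clearly $b(f)\le c(f)$. Does equality hold, and if not, is $c(f)$ bounded in terms of $b(f)$?

The closest earlier work concerns Klee's problem of generating convex Borel sets from closed convex sets by monotone limits (see Rogers [10]). It was solved affirmatively by Larman [6] in $\mathbf R^3$ and by Preiss [8] in $\mathbf R^d$, and an effective version is due to Gregoriades [2]. These theorems say that some countable number of steps suffices, whereas we compare that number with the Baire class. Convex functions of the first class were studied by Saint Raymond [11], and convex functions of every Baire class on finite dimensional compact sets appear in [7]. Talagrand [13] found, in infinite dimension, an affine function of the second class which satisfies the barycentric formula but is not generated by continuous affine functions. For a related failure concerning monotone subsets of the Cantor space, see [1].

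Chapter 1 treats low dimensions. We show that $c(f)=b(f)$ if $\dim K\le2$, and that $c(f)\le 1+b(f)$ if $\dim K=3$. On a suitable three dimensional $K$, the extra step is needed at every finite level $b(f)\ge2$.

Chapter 2 contains the main result: *there is a compact convex set $K\subset\mathbf R^4$ on which the convex functions with values in $\{0,1\}$ and $b(f)=2$ have arbitrarily large countable $c(f)$.* The same holds on the set of $3\times3$ density matrices. The obstruction is (K) itself, applied to all faces of $K$ at once. A final example shows that the bound in dimension three is lost if the value $+\infty$ is admitted.

### Chapter 1. Convex functions of at most three variables.

All functions are real valued, except in the final example. We write $\operatorname{ext}K$ for the set of extreme points of $K$, and $1_E$ for the characteristic function of $E$. An *edge* of $K$ is a face of dimension one. A convex function on $K$ is bounded below. By induction on $\alpha$, the classes $\mathcal B_\alpha$ and $\mathcal C_\alpha$ are stable under finite maxima and under addition of constants. We often use the following observation.

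(E) *Let $E$ be a union of faces of $K$. If $g\ge0$ vanishes off $E$ and is convex on every segment contained in $E$, then $g$ is convex on $K$.*

Indeed, a segment in $K$ lies in $E$ as soon as one of its inner points does.

For the Borel classes $\Sigma^0_\alpha,\Pi^0_\alpha,\Delta^0_\alpha$ we follow [4]. For $\alpha\ge1$, a function is in $\mathcal B_\alpha$ if and only if the preimages of open sets are in $\Sigma^0_{\alpha+1}$. It is in $\mathcal B_1$ if and only if its restriction to every nonempty closed set has a point of continuity ([4], § 24).

#### § 1.1

We begin with two facts which hold in every dimension.

**PROPOSITION 1.1.** *Let $f$ be a convex function on a compact convex set $K\subset\mathbf R^d$.*

(i) *If $f\in\mathcal B_1$, then $f\in\mathcal C_1$.*

(ii) *If $f$ is bounded and Borel, then $c(f)<\omega_1$.*

**REMARK.** We claim no novelty here. Part (i) is an elementary counterpart of Mokobodzki's theorem on affine functions of the first class. Part (ii) is Preiss's separation argument ([8]; [4], 28.15) written for functions.

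**PROOF.** We use the following consequence of the separation theorem. If $L$ is a compact subset of the epigraph of $f$ and $r_0<f(x_0)$, then there is an affine function $a$ with $a(x_0)>r_0$ and $a(x)<r$ for all $(x,r)\in L$.

(i). The sets $\{(x,r)\mid f(x)<r\}$ and $\{(x,r)\mid f(x)>r\}$ are increasing unions of compact sets $L_n$ and $H_n$ respectively. By the compactness of $H_n$, there is a maximum $f_n$ of finitely many affine functions such that $f_n(x)<r$ on $L_n$ and $f_n(x)>r$ on $H_n$. Then $f_n\to f$.

(ii). We may assume $0<f\le1$. Call a pair $(L,H)$ of subsets of $K\times[0,1]$ *separated* if some $g\in\bigcup_\alpha\mathcal C_\alpha$ with $0\le g\le1$ satisfies $g(x)\le r$ on $L$ and $g(x)\ge r$ on $H$. If the sets $L_n$ increase and $g_{nm}$ separates $(L_n,H_m)$, then $\lim_N\sup_{n\ge N,\,m}g_{nm}$ separates $(\bigcup L_n,\bigcup H_m)$.

It suffices to separate $L=\{(x,r)\mid f(x)\le r\le1\}$ and $H=\{(x,r)\mid 0\le r<f(x)\}$. Take continuous maps $\pi$ and $\rho$ of $\mathbf N^{\mathbf N}$ onto $L$ and $H$. If $(L,H)$ is not separated, the preceding remark gives $\sigma,\tau\in\mathbf N^{\mathbf N}$ such that none of the pairs
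$$L^k=\pi\{\sigma'\mid\sigma'_i\le\sigma_i\ (i\le k)\},\qquad H^k=\rho\{\tau'\mid\tau'_i=\tau_i\ (i\le k)\}$$
is separated. Choose $a$ as above for the compact set $\pi\{\sigma'\mid\sigma'\le\sigma\}\cup(K\times\{1\})$ and the point $\rho(\tau)$. For large $k$, the strict inequalities for $a$ remain true on $L^k$ and $H^k$. Then $\max\{a,0\}$ separates these sets, which is a contradiction.

#### § 1.2

**THEOREM 1.2.** *Let $f$ be a real valued convex Borel function on a compact convex set $K\subset\mathbf R^d$.*

(i) *If $\dim K\le2$, then $c(f)=b(f)$.*

(ii) *If $\dim K=3$, then $c(f)\le1+b(f)$.*

**REMARK.** The sum in (ii) is the ordinal sum. Hence $c(f)=b(f)$ in dimension three whenever $b(f)$ is infinite.

The proof uses a retraction onto the convex functions of one variable which respects pointwise limits.

**LEMMA 1.3.** *There are operators $P,P_1,P_2,\dots$ which assign to every $u:[0,1]\to[0,\infty)$ nonnegative convex functions agreeing with $u$ at $0$ and $1$. They commute with the reflection $t\mapsto1-t$ and have the following properties.*

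(a) *For each $n$, $P_nu(t)$ is a continuous function of $t$ and of the values of $u$ at finitely many fixed points.*

(b) *If $u_n\to u$ pointwise, then $Pu_n\to Pu$ and $P_nu_n\to Pu$ pointwise.*

(c) *$Pu=u$ if $u$ is convex.*

**PROOF.** Enumerate the rationals of $[0,1]$ as $t_0=0,\ t_1=1,\ t_2,\dots$. Put $v_0=u(0)$ and $v_1=u(1)$. Suppose that $v_0,\dots,v_n\ge0$ are defined and that the piecewise linear interpolant $P_nu$ of the nodes $(t_i,v_i)$, $i\le n$, is convex.

The values $v\ge0$ for which the new node $(t_{n+1},v)$ preserves convexity form a nonempty compact interval. Its upper end is $P_nu(t_{n+1})$. Its lower end is the maximum of $0$ and of the values at $t_{n+1}$ of the lines through two nodes lying on the same side of $t_{n+1}$. Let $v_{n+1}$ be the point of this interval nearest to $u(t_{n+1})$.

Each $v_n$ depends continuously on $u(t_0),\dots,u(t_n)$, which gives (a). The functions $P_nu$ decrease to a convex function $Pu$ with $Pu(t_i)=v_i$ for all $i$. Hence (b) and (c) hold at the rational points. They hold at the other points by convexity ([9], Theorem 10.8). Finally we replace each operator by its average with its conjugate under the reflection.

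**PROOF of THEOREM 1.2.** Let $k=\dim K$. By Proposition 1.1 (i), we may assume that $k\ge2$, $b(f)\ge2$ and $f\ge0$.

The relative interiors of the faces of dimension $k-1$ are disjoint open subsets of the relative boundary of $K$. Hence the faces of dimension at least $k-1$ can be listed as $F_1,F_2,\dots$, possibly with repetitions, and the union $S$ of the remaining faces is closed. Let $\varphi_i$ be the lower semicontinuous hull of $f|F_i$, extended by $0$ off $F_i$. It is convex by (E), it belongs to $\mathcal B_1$, and $\varphi_i\le f$ with equality on the relative interior of $F_i$. Therefore
$$f=\max\{f1_S,\ \sup_i\varphi_i\}.\tag{1, 1}$$

(i). Here $S=\operatorname{ext}K$. Write $f=\lim u_n$ with $0\le u_n\in\mathcal B_{\alpha_n}$ and $1\le\alpha_n<b(f)$. The functions $\max\{u_n1_S,\varphi_1,\dots,\varphi_n\}$ are convex, belong to $\mathcal B_{\alpha_n}$, and converge to $f$. The assertion follows by induction on $b(f)$.

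(ii). Here $S$ consists of the extreme points and the edges, and every nondegenerate segment in $S$ lies in an edge. We transfer $P$ and $P_n$ to arbitrary segments by affine parametrization. For $u:K\to[0,\infty)$ define
$$\Phi u=u\ \text{ on }\operatorname{ext}K,\qquad \Phi u=P(u|e)\ \text{ on each edge }e,\qquad\Phi u=0\ \text{ off }S.$$
Then $\Phi u$ is convex by (E), $\Phi$ commutes with pointwise limits, and $\Phi f=f1_S$. We shall prove that
$$0\le u\in\mathcal B_1\ \Longrightarrow\ \Phi u\in\mathcal C_2.\tag{1, 2}$$
Induction then gives $\Phi u\in\mathcal C_{1+\alpha}$ for $0\le u\in\mathcal B_\alpha$ and $\alpha\ge1$. Since $\sup_i\varphi_i\in\mathcal C_2$, the theorem follows from (1, 1).

Let $u=\lim u_n$ with $u_n\ge0$ continuous. We first treat the extreme points. The set $M_n$ of midpoints of segments in $K$ of length at least $1/n$ is compact, and these sets increase to $K\setminus\operatorname{ext}K$. Let $h_n$ be the convex envelope of the bounded lower semicontinuous function $u_n1_{K\setminus M_n}$. It is lower semicontinuous, because the convex hull of a compact set is compact. It equals $u_n$ on $\operatorname{ext}K$ and vanishes on $M_n$.

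Next we treat the edges. Let $Z_n$ be the union of the edges of length at least $1/n$. It is closed since $S$ is closed. Put $g_n=P_n(u_n|e)$ on each such edge $e$, and $g_n=0$ off $Z_n$. This function is convex by (E).

To see that $g_n\in\mathcal B_1$, let $\lambda(x)$ be the greatest length of a segment in $S$ containing $x\in Z_n$. This maximum is attained, every segment attaining it is an edge, and $\lambda$ is upper semicontinuous. Given a nonempty closed set $C\subset Z_n$, take a point of continuity $x$ of $\lambda|C$. Let $x_j\to x$ in $C$, and let $e_j\ni x_j$ be edges of length $\lambda(x_j)$. Every limit $e$ of a subsequence of $\{e_j\}$ is a segment in $S$ which contains $x$ and has length $\lambda(x)$, so it is an edge. Along that subsequence, Lemma 1.3 (a) gives
$$g_n(x_j)=P_n(u_n|e_j)(x_j)\longrightarrow P_n(u_n|e)(x)=g_n(x).$$
Hence $g_n|C$ is continuous at $x$. Thus $g_n|Z_n$ is of the first class, and so is $g_n$.

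By Proposition 1.1 (i), $\max\{g_n,h_n\}\in\mathcal C_1$. This function equals $u_n$ at the extreme points. At an inner point of an edge $e$ it eventually equals $P_n(u_n|e)$, and at a point outside $S$ it eventually vanishes. By Lemma 1.3 (b) it converges to $\Phi u$, which proves (1, 2).

#### § 1.3

The extra step in dimension three cannot be saved.

**THEOREM 1.4.** *There is a compact convex set $K\subset\mathbf R^3$ such that, for every integer $n\ge2$, some convex function $f:K\to\{0,1\}$ has $b(f)=n$ and $c(f)=n+1$.*

**PROOF.** Identify $T=(2^{\mathbf N})^{\mathbf N}$ with a Cantor subset of the unit circle. Define $J:T\to2^{\mathbf N}$ by letting $J(p)_i=1$ exactly when $p_i$ is the zero sequence. The function
$$\ell(p)=1+\sum_{i\ge1}3^{-i}J(p)_i$$
is upper semicontinuous. Let $K$ be the convex hull of the compact set $\{(p,z)\mid p\in T,\ 0\le z\le\ell(p)\}$. Each $\{p\}\times[0,\ell(p)]$ is an edge of $K$. Hence the graph $\Gamma$ of $\ell$ is a $G_\delta$ set of extreme points. Note that $(p,\ell(p))\mapsto J(p)$ is continuous on $\Gamma$.

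For a convex function $g$ on $K$, put
$$Mg(p)=\max_{0\le z\le\ell(p)}g(p,z)=\max\{g(p,0),\,g(p,\ell(p))\}.$$
By the first expression, $Mg$ is upper semicontinuous if $g$ is continuous. By the second, $M$ commutes with pointwise limits. If $g_k\to g$, then
$$\{Mg>r\}=\bigcup_j\bigcap_{k\ge j}\{Mg_k\ge r+1/j\},$$
and a symmetric formula holds for $\{Mg<r\}$. By induction, every $g\in\mathcal C_n$ satisfies, for all $r$,
$$\{Mg<r\}\in\Sigma^0_{n+1}\ \ (n\text{ even}),\qquad\{Mg>r\}\in\Sigma^0_{n+1}\ \ (n\text{ odd}).\tag{1, 3}$$

Fix $n\ge2$ and a set $A\subset2^{\mathbf N}$ in $\Pi^0_{n+1}\setminus\Sigma^0_{n+1}$. It is obtained by $n$ alternating countable intersections and unions from closed sets $C_1,C_2,\dots$ or from their complements. Replacing each $C_i$ by the clopen set $\{s\mid s_i=1\}$, we get a $\Pi^0_n$ set $B$ with $A=\{t\mid(1_{C_i}(t))_i\in B\}$. Each $C_i$ is a countable intersection of clopen sets, so there is a continuous $\theta:2^{\mathbf N}\to T$ with $J(\theta(t))=(1_{C_i}(t))_i$. Hence $A=\theta^{-1}(J^{-1}(B))$, and $J^{-1}(B)\notin\Sigma^0_{n+1}$.

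Put $E=\{(p,\ell(p))\mid J(p)\in B\}$. Let $f=1_E$ if $n$ is odd, and $f=1_{\Gamma\setminus E}$ if $n$ is even. Then $f$ is convex by (E). Since $E$ is $\Pi^0_n$ relative to $\Gamma$ and $n\ge2$, both $E$ and $\Gamma\setminus E$ are in $\Delta^0_{n+1}$. Thus $b(f)\le n$. For $g=f$ and $r=1/2$, the set in (1, 3) is $J^{-1}(B)$, and so $c(f)>n$. Theorem 1.2 now forces $b(f)=n$ and $c(f)=n+1$.

### Chapter 2. Convex functions of four or more variables.

**DEFINITIONS.** Let $K\subset\mathbf R^d$ be a compact convex set and $X_0$ a nonempty subset of $K$. Let $Y_0$ be a bounded set of affine functions which are nonnegative on $K$. Denote the closures of $X_0$ and $Y_0$ by $X$ and $Y$. For $y\in Y$, consider the face
$$F_y=\{z\in K\mid y(z)=0\}.$$
We regard the disjoint union $X\sqcup Y$ as a compact metric space, and put $N_0=X_0\sqcup Y_0$. Points $x\in X$ and $y\in Y$ are *incident*, written $x\sim y$ or $y\sim x$, if $y(x)=0$. This is a closed relation. We call $(X_0,Y_0)$ an *incidence system* on $K$ if the following conditions hold.

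(I1) For distinct $y,y'\in Y$, the set $F_y\cap F_{y'}$ has at most one point.

(I2) Every point of $N_0$ is incident with some point of $N_0$. If $p,q\in N_0$ are incident and $V$ is a neighborhood of $q$, then every point of $N_0$ sufficiently near $p$ is incident with infinitely many points of $V\cap N_0$.

By (I1), two distinct points of $X\sqcup Y$ are incident with at most one common point. By (I2) and compactness, $F_y\ne\emptyset$ for every $y\in Y$.

#### § 2.1

**THEOREM 2.1.** *Suppose that $K$ carries an incidence system. Then for every countable ordinal $\alpha\ge1$ there is a convex function $f:K\to\{0,1\}$ with*
$$b(f)=2,\qquad\alpha<c(f)<\omega_1.$$

**REMARK.** The proof is a category argument in which an ordinal label decreases at each passage to the limit. Such labels are familiar from Steel's tagged trees [12].

We need three lemmas. The first says that finite trees of incidences can be copied.

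**LEMMA 2.2.** *Let $G\subset N_0$ be finite, and let $Q\subset G$ be a set whose incidence graph is a tree. Let $q\in Q$, $p\in N_0$ and $p\sim q$. Then there are distinct points $v'\in N_0\setminus G$ $(v\in Q)$, each as near to $v$ as we please, such that the incidences in $G\cup\{v'\mid v\in Q\}$ involving a new point are exactly the following: $v'\sim w'$ whenever $v\sim w$ in $Q$, and, if $p\in G$, $q'\sim p$.*

**PROOF.** Take $q$ as the root of $Q$. Going from the leaves to the root, use (I2) to choose small neighborhoods $U_v$ of the points $v$ in $N_0$ such that every point of $U_v$ is incident with infinitely many points of $U_w$, for each child $w$ of $v$. By (I2) again, $p$ is incident with infinitely many points of $U_q$.

Now choose the copies one at a time, starting from the root. The *predecessor* of $v'$ is $p$ if $v=q$, and is the copy of the parent of $v$ otherwise. Infinitely many points of $U_v$ are incident with the predecessor. Every other point already present is incident with at most one of them. So all but finitely many of them are admissible as $v'$, which proves the lemma.

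Fix $\alpha$. We construct finite sets $G_0\subset G_1\subset\cdots$ in $N_0$ whose incidence graphs are forests. Each incident pair will be given a direction and an ordinal label; we then call it an *arrow*. The set $G_0$ consists of one arrow with label $\alpha+1$.

We also choose closed balls $D_n(p)$ centered at the points $p\in G_n$, of radius at most $2^{-n}$. They are taken so small that they are disjoint and that no point of $D_n(p)$ is incident with a point of $D_n(q)$ unless $p\sim q$.

At step $n$ we perform a *task* of one of two types. A task of the first type is a point $q\in G_n$. A task of the second type is an arrow $p\to q$ of $G_n$ together with an ordinal $\eta$ smaller than its label. In both cases, let $Q$ be the set of points of $G_n$ reachable from $q$ along arrows, including $q$. It is a tree whose arrows point away from $q$.

We obtain $G_{n+1}$ by adding a copy of $Q$ according to Lemma 2.2, with $v'$ in the interior of $D_n(v)$. The copied arrows keep their directions and labels. For a task of the first type we use a point $p\notin G_n$ incident with $q$, so that the copy is not joined to $G_n$. For a task of the second type we use the given $p$, and the additional incidence becomes the arrow
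$$q'\to p\quad\text{with label }\eta.$$
We call $q'$ the *$n$-th root*. No arrow of $G_{n+1}$ ends at the $n$-th root. The new balls are chosen so that $D_{n+1}(v)\subset D_n(v)$ for $v\in G_n$ and $D_{n+1}(v')\subset D_n(v)$ for $v\in Q$. Only countably many tasks arise, so we can arrange that each is performed infinitely often.

Let $N$ be the closure of $\bigcup_nG_n$. The *cells* $[p]_n=N\cap D_n(p)$ are nonempty, compact and open in $N$, and they form a base of $N$. A point is always copied together with all arrows leaving it. Hence induction on $m$ gives the following lifting property.

(L) *If $p\to q$ is an arrow of $G_n$, $m\ge n$ and $p_1\in G_m\cap[p]_n$, then $G_m$ has an arrow $p_1\to q_1$ with the same label and with $[q_1]_m\subset[q]_n$.*

For $z\in N$, let $z_n$ be the point of $G_n$ with $z\in[z_n]_n$. Then $z_{n+1}$ is either $z_n$ or its copy. We call $z$ *generic* if $z_{n+1}$ is the $n$-th root for infinitely many $n$.

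**LEMMA 2.3.** *The generic points form a dense $G_\delta$ subset of $N$, and no two of them are incident.*

**PROOF.** For each $m$, the set of $z$ such that $z_{n+1}$ is the $n$-th root for some $n\ge m$ is open. It meets every cell $[q]_k$, because the task $q$ is performed infinitely often. Baire's theorem gives the first assertion.

Let $z,w\in N$ be incident. Then $z_n\sim w_n$ for all $n$. The arrow between $z_{n+1}$ and $w_{n+1}$ is the arrow between $z_n$ and $w_n$, or its copy, or the additional arrow of step $n$. In the first two cases the direction and the label are unchanged. In the third case the label strictly decreases, so this case occurs only finitely often. Thus the direction is eventually constant, say $z_n\to w_n$. For large $n$, an arrow of $G_{n+1}$ ends at $w_{n+1}$, and so $w_{n+1}$ is not the $n$-th root. Hence $w$ is not generic.

For a convex function $g$ on $K$, define $\tilde g:N\to\mathbf R$ by
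$$\tilde g(x)=g(x)\quad(x\in N\cap X),\qquad\tilde g(y)=-\inf_{F_y}g\quad(y\in N\cap Y).$$
Extending the functions by $+\infty$ off $K$ and applying (K) to each $F_y$, we obtain
$$g_k\to g\ \text{ pointwise on }K\quad\Longrightarrow\quad\tilde g_k\to\tilde g\ \text{ pointwise on }N.\tag{2, 1}$$
If $g$ is continuous, then $\tilde g$ is upper semicontinuous, since $\{(y,z)\mid z\in F_y\}$ is compact. By (2, 1), $\tilde g$ is Borel for every $g\in\bigcup_\beta\mathcal C_\beta$.

**LEMMA 2.4.** *Let $g\in\mathcal C_\beta$, and let $p\to q$ be an arrow of $G_n$ with label greater than $\beta$. If $\tilde g\le r$ on a comeager subset of $[p]_n$ and $\tilde g\le s$ on a comeager subset of $[q]_n$, then $r+s\ge0$.*

**PROOF.** We use induction on $\beta$. Let $\beta=0$. A later task produces an arrow $q'\to p$ with label $0$, whose cells lie in $[q]_n$ and $[p]_n$. In the present case we make no further use of the label. So, passing to that arrow and exchanging $r$ and $s$ if necessary, we may assume that $p\in Y$ and $q\in X$.

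By continuity, $g\le s$ on all of $[q]_n$. Take $y\in[p]_n$ with $\tilde g(y)\le r$. By (L), each $y_m$ with $m\ge n$ is incident with a point of $[q]_n$. By compactness, $y$ is incident with some $x\in[q]_n$. Then
$$-r\le\inf_{F_y}g\le g(x)\le s.$$

Now let $\beta>0$ and $\varepsilon>0$. Write $g=\lim g_k$ with $g_k\in\mathcal C_{\beta_k}$ and $\beta_k<\beta$. By (2, 1), the Borel sets
$$\{z\in[p]_n\mid\tilde g_k(z)\le r+\varepsilon\text{ for all }k\ge k_1\}\qquad(k_1=1,2,\dots)$$
cover a comeager subset of $[p]_n$. Hence one of them is comeager in some cell $[p_1]_m\subset[p]_n$ with $m\ge n$. By (L), $G_m$ has an arrow $p_1\to q_1$ with label greater than $\beta$ and $[q_1]_m\subset[q]_n$.

The task consisting of this arrow and the ordinal $\beta$ is performed at a later step. Thus some $G_j$ with $j>m$ has an arrow $q_2\to p_1$ with label $\beta$ and $[q_2]_j\subset[q]_n$.

We repeat the category argument in $[q_2]_j$. It gives an index $k_2$ and a cell $[q_3]_l\subset[q_2]_j$, $l\ge j$, on a comeager subset of which $\tilde g_k\le s+\varepsilon$ for all $k\ge k_2$. By (L), $G_l$ has an arrow $q_3\to p_3$ with label $\beta$ and $[p_3]_l\subset[p_1]_j\subset[p_1]_m$.

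Take $k=\max\{k_1,k_2\}$. Since $\beta>\beta_k$, the induction hypothesis applies to $g_k$ and the arrow $q_3\to p_3$. It yields $r+s+2\varepsilon\ge0$, and $\varepsilon$ was arbitrary.

**PROOF of THEOREM 2.1.** Let $A\subset X$ and $B\subset Y$ be the sets of generic points. Both are $G_\delta$ sets. Let $W$ be the set of points of $K$ which lie in $F_y$ for two distinct $y\in Y$. Considering pairs in $Y$ at distance at least $1/k$, we see that $W$ is an $F_\sigma$ set. By (I1), it consists of extreme points. Put
$$E=(W\setminus A)\cup\bigcup_{y\in B}F_y,\qquad f=1_E.$$
Then $f$ is convex by (E). By Lemma 2.3, $E\cap A=\emptyset$.

The set $E\cap W=W\setminus A$ is $F_\sigma$. The set $Z=\bigcup_{y\in Y}F_y$ is compact. Each $z\in Z\setminus W$ lies in $F_y$ for exactly one $y=y(z)\in Y$, and the map $z\mapsto y(z)$ is continuous by the compactness of $Y$. Hence
$$E\setminus W=\{z\in Z\setminus W\mid y(z)\in B\}$$
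is a $G_\delta$ set. It follows that $E\in\Delta^0_3$, that is, $b(f)\le2$.

On the other hand, $\tilde f=0$ on $A$ and $\tilde f=-1$ on $B$. If $f$ belonged to $\mathcal C_\alpha$, Lemma 2.4 applied to the arrow of $G_0$ would give $0-1\ge0$. Thus $c(f)>\alpha$. Proposition 1.1 now shows that $b(f)=2$ and $c(f)<\omega_1$.

#### § 2.2

By Theorems 1.2 and 2.1, no compact convex set in $\mathbf R^3$ carries an incidence system. We now construct one in $\mathbf R^4$.

**THEOREM 2.5.** *There is a compact convex set $K\subset\mathbf R^4$ such that, for every countable ordinal $\alpha$, some convex function $f:K\to\{0,1\}$ has $b(f)=2$ and $\alpha<c(f)<\omega_1$.*

**REMARK.** This property passes to every finite dimensional compact convex set having $K$ as a face. Indeed, extension by $0$ preserves convexity and the second Baire class, and it cannot decrease $c(f)$. In particular, there are such sets of every dimension $d\ge4$.

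In homogeneous coordinates, both points and affine functions of $\mathbf R^4$ become vectors of $\mathbf R^5$. A *framed tree* is a finite tree whose vertices are divided into two kinds, adjacent vertices being of different kinds, together with the following data. Each vertex $p$ carries a unit vector of $\mathbf R^5$, also denoted by $p$, and a two dimensional linear subspace $L_p\ni p$. Distinct vertices of the same kind carry distinct vectors. For vertices $p,q$ of different kinds we require
$$L_p\perp L_q\ \text{ if }p,q\text{ are adjacent},\qquad\langle p,q\rangle>0\ \text{ otherwise}.\tag{2, 2}$$

The *double* of a tree $T$ at a vertex $v$ is the union of $T$ and a copy $\{p'\mid p\in T\}$, in which only $v'$ and $v$ are identified.

**LEMMA 2.6.** *Let $T$ be a framed tree and $v$ a vertex of degree at least two. Then the framing extends to the double of $T$ at $v$, with each $p'$ as near to $p$ as we please.*

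**PROOF.** Take $v$ as the root. For $p\ne v$, let $p^-$ be the parent of $p$, and let $T_p$ be the subtree formed by $p$ and its descendants. We measure the distance between subspaces by their orthogonal projections. We prove the following statement by induction, starting from the leaves.

$(*)$ *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For every two dimensional subspace $M$ within $\delta$ of $L_{p^-}$, there are unit vectors $q'\ne q$ and two dimensional subspaces $L_{q'}\ni q'$, within $\varepsilon$ of $q$ and $L_q$ $(q\in T_p)$, such that $L_{p'}\perp M$ and*
$$L_{q'}\perp L_{r'},\qquad\langle q',r\rangle>0,\qquad\langle q,r'\rangle>0$$
*for all adjacent $q,r\in T_p$.*

Choose a neighbor $w\ne p$ of $p^-$. It exists even if $p^-=v$, by the assumption on the degree. By (2, 2), $w\perp L_{p^-}$ and $\langle w,r\rangle>0$ for every child $r$ of $p$. Take $\kappa>0$ and $0<\varepsilon_1\le\varepsilon$ such that $\langle w,z\rangle\ge\kappa$ whenever $z$ is within $\varepsilon_1$ of a child of $p$. Let $0<\delta_1\le\varepsilon$ be a number which serves in $(*)$ for $\varepsilon_1$ and for all children of $p$.

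Complete $p$ to an orthonormal basis $p,u$ of $L_p$. We move $p$ along a parabola and move $L_p$ with its tangent, putting
$$p_t=p+tu+t^2w,\qquad u_t=u+2tw.$$
Both vectors are orthogonal to $L_{p^-}$, and
$$p_t-p-tu=t^2w=p-p_t+tu_t.$$
Fix $0<t<1$ so small that $p_t$ and $u_t$ are independent, and that $p_t/\|p_t\|$ and $\operatorname{span}\{p_t,u_t\}$ are within $\delta_1/2$ of $p$ and $L_p$. Since $\langle p_t,u\rangle\ge t-t^2>0$, the vector $p_t$ is not a multiple of $p$.

Let $a$ and $b$ be the orthogonal projections of $p_t$ and $u_t$ onto $M^\perp$, and put
$$p'=a/\|a\|,\qquad L_{p'}=\operatorname{span}\{a,b\}.$$
As $M\to L_{p^-}$, we have $a\to p_t$ and $b\to u_t$. So, if $\delta$ is small, $L_{p'}$ is two dimensional, $p'\ne p$, the pair $p',L_{p'}$ is within $\delta_1$ of $p,L_p$, and
$$\|(a-p-tu)-t^2w\|<\kappa t^2,\qquad\|(p-a+tb)-t^2w\|<\kappa t^2.\tag{2, 3}$$

For each child $r$ of $p$, apply $(*)$ to $T_r$ with $\varepsilon_1$ and the subspace $L_{p'}$. We have $r\perp p,u$ and $r'\perp a,b$. Therefore (2, 3) gives
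$$\begin{aligned}\langle a,r\rangle&=\langle a-p-tu,\,r\rangle>t^2\langle w,r\rangle-\kappa t^2\ge0,\\ \langle p,r'\rangle&=\langle p-a+tb,\,r'\rangle>t^2\langle w,r'\rangle-\kappa t^2\ge0.\end{aligned}$$
This proves $(*)$ for $p$.

Finally, apply $(*)$ with $M=L_v$ to every child of $v$. This gives (2, 2) for all pairs in the double whose originals are adjacent in $T$. For the other pairs, (2, 2) follows from the strict inequalities in $T$ if $\varepsilon$ is small. For small $\varepsilon$, distinct vertices of the same kind also keep distinct vectors, and the lemma follows.

**PROOF of THEOREM 2.5.** Let $e_1,\dots,e_5$ be the standard basis of $\mathbf R^5$. Let $T_0$ be the path with consecutive vertices $x^*,y_0,x_0,y^*$, where
$$\begin{aligned}x^*&=(e_1+e_3)/\sqrt2,&L_{x^*}&=\operatorname{span}\{x^*,e_2\},\\ y_0&=e_5,&L_{y_0}&=\operatorname{span}\{e_4,e_5\},\\ x_0&=e_1,&L_{x_0}&=\operatorname{span}\{e_1,e_2\},\\ y^*&=e_3,&L_{y^*}&=\operatorname{span}\{e_3,e_4\}.\end{aligned}$$
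Consecutive subspaces are orthogonal and $\langle x^*,y^*\rangle>0$, so $T_0$ is a framed tree.

We call $x_0$, $y_0$ and their iterated copies *inner vertices*. They have degree at least two. By Lemma 2.6 we construct framed trees $T_0\subset T_1\subset\cdots$, where $T_{n+1}$ is the double of $T_n$ at an inner vertex, and every inner vertex is used infinitely often.

We place the vertices of the two kinds in two separate copies of the unit sphere. Around the vertices $p\in T_n$ we choose disjoint closed balls $B_n(p)$ of radius at most $2^{-n-1}$. They are taken so small that $\langle\cdot,\cdot\rangle>0$ on $B_n(p)\times B_n(q)$ whenever $p,q$ are nonadjacent and of different kinds. The copies and the next balls are chosen so that $B_{n+1}(p)\cup B_{n+1}(p')\subset B_n(p)$.

Identify $\mathbf R^4$ with the hyperplane $\{z\in\mathbf R^5\mid z_1=1\}$. We regard each $x\in B_0(x_0)$ as the point $x/x_1$ of this hyperplane, and each $y\in B_0(y_0)$ as the affine function $\langle\cdot,y\rangle$ on it. Both identifications are homeomorphisms onto their images. Let $X_0$ and $Y_0$ be the sets of vertices lying in $B_0(x_0)$ and $B_0(y_0)$; these are exactly the inner vertices. Let $X,Y$ be their closures, and let $K$ be the convex hull of $X$. By (2, 2), every $y\in Y$ is nonnegative on $K$, and two inner vertices are incident exactly when they are adjacent.

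We verify (I1). Suppose that two distinct points of $X$ are both incident with two distinct points of $Y$. For large $n$, these four points lie in four different balls $B_n(p)$. The centers then form a cycle in $T_n$, which is impossible. Thus, for $y\ne y'$, the nonnegative function $y+y'$ has at most one zero in $X$. The set $F_y\cap F_{y'}$ is the convex hull of these zeros, so it has at most one point.

We verify (I2). Let $p,q$ be adjacent inner vertices of $T_n$. The map $T_{m+1}\to T_m$ which sends each copy to its original maps the neighbors of a vertex onto the neighbors of its image. By induction, every vertex $p_1\in B_n(p)$ has a neighbor in $B_n(q)$. Each later doubling at $p_1$ gives it a new neighbor in $B_n(q)$, so it has infinitely many. The case $n=0$ gives the first part of (I2), and large $n$ give the second.

Thus $(X_0,Y_0)$ is an incidence system on $K$, and Theorem 2.1 completes the proof.

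#### § 2.3

From dimension five on, the same phenomenon occurs on familiar semialgebraic sets.

**THEOREM 2.7.** *Let $m\ge3$, and let $K$ be the set of positive semidefinite $m\times m$ matrices of trace one, either real symmetric or complex Hermitian. For every countable ordinal $\alpha$, some convex function $f:K\to\{0,1\}$ has $b(f)=2$ and $\alpha<c(f)<\omega_1$.*

**PROOF.** The matrices supported in a fixed $3\times3$ corner form a face. By the argument in the remark after Theorem 2.5, we may assume $m=3$. Let $X_0$ consist of the matrices $vv^*$ and $Y_0$ of the functions $y_w(\rho)=w^*\rho w$, where $v,w$ run over the unit vectors. Both sets are compact, and $vv^*\sim y_w$ means $v\perp w$.

We have $F_{y_w}=\{\rho\in K\mid\rho w=0\}$. Exactly one member of $K$ annihilates two given independent vectors, which gives (I1). If $v\perp w$ and $v_1$ is near $v$, then the two dimensional space $v_1^\perp$ contains infinitely many lines near the line through $w$. The same holds with the roles of $v$ and $w$ exchanged, which gives (I2). Hence Theorem 2.1 applies.

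**EXAMPLE.** Theorem 1.2 (ii) depends on the finiteness of the functions. Let $K=\Delta\times[0,1]$, where $\Delta$ is the closed unit disc. Define classes $\overline{\mathcal C}_\beta$ in the same way as $\mathcal C_\beta$, but admit limits with values in $\mathbf R\cup\{+\infty\}$. We show that no $\overline{\mathcal C}_\beta$ contains all convex functions of the second Baire class with such values. The example is in the spirit of Holický and Keleti [3], who found convex $G_\delta$ sets in $\mathbf R^4$ whose extreme points form sets of arbitrarily high Borel class.

Say that a set $S\subset\partial\Delta$ *orients* a convex function $g$ if, for every $t\in\partial\Delta$, the inequality $g(t,z)<g(t,\tfrac12)$ implies $t\in S$ when $z<\tfrac12$, and implies $t\notin S$ when $z>\tfrac12$. By convexity, the two cases cannot occur for the same $t$. Hence a continuous convex function is oriented by an open set. If $S_k$ orients $g_k$ and $g_k\to g$, then $\bigcup_j\bigcap_{k\ge j}S_k$ orients $g$. Consequently there is a countable ordinal $\gamma$, depending only on $\beta$, such that every member of $\overline{\mathcal C}_\beta$ is oriented by a $\Sigma^0_\gamma$ set.

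Take a Borel set $S\subset\partial\Delta$ which is not $\Sigma^0_\gamma$. Both $S$ and its complement are injective continuous images of closed subsets of $\mathbf N^{\mathbf N}$ ([4], 13.7). Embed $\mathbf N^{\mathbf N}$ as a $G_\delta$ set in $[0,\frac13]$ and in $[\frac23,1]$, and invert the two maps. We obtain a function $\psi:\partial\Delta\to[0,1]$ with $G_\delta$ graph such that $\psi\le\frac13$ on $S$ and $\psi\ge\frac23$ off $S$.

The union $C$ of this graph and $(\operatorname{int}\Delta)\times[0,1]$ is a convex $G_\delta$ set. Let $f=0$ on $C$ and $f=+\infty$ on $K\setminus C$. Then $f$ is convex. It is of the second Baire class, being the limit of $n1_{H_n}$ for closed sets $H_n$ increasing to $K\setminus C$. The only set which orients $f$ is $S$. Therefore $f\notin\overline{\mathcal C}_\beta$.
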